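# A Short Proof of the Characterization of Potential Support Vectors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Varagnolo, Del Favero, Dinuzzo, Schenato and Pillonetto determined which examples of a separable training set can become Support Vectors after more data arrive. Their result consists of four equivalent tests, together with the fact that one new example always suffices. This note proves all of it with one short argument. When the example under test is placed at the origin, the four tests become the same system of linear inequalities, and being a Support Vector means that the optimal offset equals one. A single application of the Cauchy–Schwarz inequality forces this value. The retrained classifier is never computed, and no convex hulls, duality or optimality conditions are needed. The proof holds in every real Hilbert space, and a small change extends it to every norm on $\mathbb R^d$.**

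***Index Terms*—Support Vector Machines, Potential Support Vectors, Discardable Vectors, version space, exact data reduction.**

## I. Introduction

A hard-margin Support Vector Machine (SVM) is determined by its Support Vectors (SVs). Storing only these is unsafe when the training set may grow, because an example that is inactive now can become active later.

Exact rules for removing examples are of two kinds. Screening rules, as in [3], [4], certify that an example is inactive in a given training problem. Other rules use the geometry of the two classes. In [5], the extreme points of their convex hulls are retained, while the recent work [6] obtains exact reductions from polyhedral cones and multi-objective optimization. The related problem of which labels are forced by the remaining data is studied in [7], [8].

The closest work is that of Varagnolo et al. [1], preceded by the conference paper [2]. It settles the following problem.

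**Question 1** Which examples of a separable dataset are SVs of some separable enlargement of it?

The answer is stated in terms of the version space [1, Prop. 5], of hyperplanes through the example [1, Prop. 8], of linear inequalities [1, Prop. 9] and of a Linear Program (LP) [1, Lemma 12]. The proof in [1], the simplest earlier one known to us, constructs a future example twice and each time determines the resulting classifier. It does so first through an auxiliary two-point SVM, and then through the description of the SVM by the nearest points of two convex hulls [9].

We show that a bound on one scalar replaces both arguments. The characterization is due to [1], and so is the future example that we use, namely the mirror image in [1, Eq. (30)]. Mirror pairs also appear in machine teaching [10], [11]. The bound is a form of the classical fact that the margin is at most half the distance between two oppositely labeled inputs. Our contribution is the shorter derivation and the resulting extension to other norms.

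Sections II and III fix the setting. Sec. IV states the characterization and compares the two proofs. Sec. V treats the removal of data, Sec. VI treats kernels and other norms, and Sec. VII concludes. The proofs are collected in the Appendix and use no result of [1].

## II. Notation

- $\mathbb H$ is a real Hilbert space, for instance $\mathbb R^d$;
- $\mathcal D=\{(\boldsymbol x_j,y_j)\}_{j=1,\dots,n}\subset\mathbb H\times\{+1,-1\}$ is the dataset, and all datasets are finite;
- $\mathcal X^+$ and $\mathcal X^-$ contain the inputs labeled $+1$ and $-1$;
- $\mathcal V_j$ is the half-space of pairs $(\boldsymbol w,b)\in\mathbb H\times\mathbb R$ with $y_j(\langle\boldsymbol w,\boldsymbol x_j\rangle+b)\ge1$;
- $\mathcal B_j$ is the boundary of $\mathcal V_j$, where equality holds;
- $\mathcal C(\mathcal D):=\bigcap_j\mathcal V_j$ is the version space;
- $\Delta_{ij}:=y_iy_j(\boldsymbol x_i-\boldsymbol x_j)$.

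## III. Linear Support Vector Classification

A dataset is *separable* if its version space is nonempty. The hypotheses are those of [1] and hold throughout.

**Assumption 2** Both labels occur in $\mathcal D$, and $\mathcal D$ is separable. Only separable enlargements of $\mathcal D$ are allowed.

Training means solving

$$\min\big\{\|\boldsymbol w\| : (\boldsymbol w,b)\in\mathcal C(\mathcal D)\big\}. \tag{1}$$

A minimizer exists. Indeed, projecting $\boldsymbol w$ onto the span of the inputs reduces (1) to finite dimension, where the sublevel sets are compact because the two classes bound $b$ from both sides. The minimizer is also unique [6, Lemma 1], but no proof below needs this.

The example $(\boldsymbol x_i,y_i)$ is a SV if the minimizer lies in $\mathcal B_i$. This says that the distance from $\boldsymbol x_i$ to the optimal hyperplane, $y_i(\langle\boldsymbol w,\boldsymbol x_i\rangle+b)/\|\boldsymbol w\|$, equals the margin $1/\|\boldsymbol w\|$.

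**Definition 3** ([1]) An example of $\mathcal D$ is a *Potential Support Vector* (PSV) if it is a SV of some separable dataset containing $\mathcal D$. Otherwise it is a *Discardable Vector* (DV). The two sets are written $\mathrm{PSV}(\mathcal D)$ and $\mathrm{DV}(\mathcal D)$.

## IV. Characterization of the Potential Support Vectors

### A. The equivalent conditions

The next statement contains Propositions 5, 8 and 9, Corollary 6 and Lemma 12 of [1].

**Proposition 4** For $(\boldsymbol x_i,y_i)\in\mathcal D$, conditions 1)–6) are equivalent.

1) The example is a PSV.

2) $\mathcal C(\mathcal D)\cap\mathcal B_i\ne\emptyset$, that is, $\mathcal C(\mathcal D)\not\subseteq\operatorname{int}(\mathcal V_i)$.

3) Some $(\boldsymbol w,b)$ satisfies $\langle\boldsymbol w,\boldsymbol x_i\rangle+b=0$ and $y_j(\langle\boldsymbol w,\boldsymbol x_j\rangle+b)\ge0$ for all $j$, with strict inequality when $y_j\ne y_i$.

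4) Some $\boldsymbol w$ satisfies $\langle\boldsymbol w,\Delta_{ij}\rangle\le0$ for all $j$, with strict inequality when $y_j\ne y_i$.

5) The following LP is unbounded:

$$\max_{\omega\ge0,\ \boldsymbol w}\ \omega\quad\text{s.t.}\quad
\begin{cases}\langle\boldsymbol w,\Delta_{ij}\rangle\le0&\text{if }y_j=y_i,\\
\langle\boldsymbol w,\Delta_{ij}\rangle+\omega\le0&\text{if }y_j\ne y_i.\end{cases} \tag{2}$$

6) The example is a SV of a separable dataset of the form $\mathcal D\cup\{(\boldsymbol z,-y_i)\}$.

When these conditions fail, the optimal value of (2) is $0$.

The idea is as follows. For a positive example at the origin, the constraint is $b\ge1$, and the example is a SV exactly when the optimal $b$ equals $1$. A negative example at $\boldsymbol z$ imposes the opposite bound $b\le\|\boldsymbol w\|\|\boldsymbol z\|-1$. It suffices to place $\boldsymbol z$ so that the two bounds meet.

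The known convex hull rule [5], [1, Cor. 10] follows at once.

**Corollary 5** An example whose input is interior to the convex hull of its own class is a DV.

### B. Comparison with the original proof

| | Proof in [1] | Present proof |
|---|---|---|
| Constructions of a future example | Two | One |
| What is determined after retraining | The whole classifier, twice | The offset, once |
| Test 2) implies PSV | Solve a two-point SVM, then transfer its optimum to the enlarged dataset | The one-line estimate (4) |
| Test 3) implies PSV | Two auxiliary hyperplanes, the distance between two convex hulls, and the nearest-point theorem | No separate argument |
| Equivalence of the four tests | Separate proofs, passing through retraining | All four are system (3) |

For test 2) alone the saving is modest, since that part of [1] is already brief, although it leaves the two-point problem to the reader. The main saving concerns tests 3)–5), on which the algorithm of [1] rests. The geometric argument behind them is no longer needed.

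## V. Removal of the Discardable Vectors

The algorithm of [1] tests the examples in turn and deletes each DV as soon as it is found. The next statement justifies this. It contains [1, Prop. 11], which is the case of one deletion.

**Proposition 6** Let $\mathrm{PSV}(\mathcal D)\subseteq\mathcal S\subseteq\mathcal D$. Then $\mathcal C(\mathcal S)=\mathcal C(\mathcal D)$ and $\mathrm{PSV}(\mathcal S)=\mathrm{PSV}(\mathcal D)$. Moreover, for every future dataset $\mathcal F$, problem (1) is the same for $\mathcal S\cup\mathcal F$ as for $\mathcal D\cup\mathcal F$.

Its proof is the standard ray-shooting argument for redundant linear inequalities, used for example in [12].

## VI. Extension to the Nonlinear Case and to Other Norms

### A. Kernels

Let $K$ be a kernel with feature map $\psi$ taking values in $\mathbb H$. The statements above apply directly to the examples $(\psi(\boldsymbol x_j),y_j)$. Projecting $\boldsymbol w$ onto the span of the features leaves the constraints of (2) unchanged. One may therefore take $\boldsymbol w=\sum_\ell c_\ell\psi(\boldsymbol x_\ell)$, so that

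$$\langle\boldsymbol w,\Delta_{ij}\rangle=y_iy_j\sum_\ell c_\ell\big(K(\boldsymbol x_\ell,\boldsymbol x_i)-K(\boldsymbol x_\ell,\boldsymbol x_j)\big).$$

This gives the finite LP in [1, Eq. (25)]. As in [1, Sec. VI], future examples range over all of $\mathbb H\times\{+1,-1\}$. We do not assert that the added point lies in the image of $\psi$.

### B. Other norms

With another norm in (1), such as the 1-norm, there may be many minimizers. This causes no difficulty, because the proof never identifies the minimizer.

**Proposition 7** Let $\mathbb H=\mathbb R^d$, and let the objective of (1) be any norm. Prop. 4 remains true, whether a SV is required to be active at some minimizer or at every minimizer. In particular, $\mathrm{PSV}(\mathcal D)$ does not depend on the norm.

## VII. Conclusions

The characterization of Varagnolo et al. follows from a change of origin, a rescaling and one inequality. The argument covers all degenerate configurations and all dimensions without case distinctions. It also shows that the same examples are discardable for every choice of norm on $\mathbb R^d$.

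## Appendix

**Proof (of Prop. 4)** Replace every example $(\boldsymbol x,y)$, present or future, by $(\boldsymbol x-\boldsymbol x_i,\ y_iy)$, and every pair $(\boldsymbol w,b)$ by $y_i(\boldsymbol w,\ b+\langle\boldsymbol w,\boldsymbol x_i\rangle)$. This preserves $\|\boldsymbol w\|$, the values $y(\langle\boldsymbol w,\boldsymbol x\rangle+b)$ and the vectors $\Delta_{ij}$. So we may assume $\boldsymbol x_i=\boldsymbol 0$ and $y_i=+1$. Then $\mathcal B_i=\{b=1\}$ and $\Delta_{ij}=-y_j\boldsymbol x_j$.

*(a) Conditions 2)–5) are equivalent.* Consider the system in $\boldsymbol w$

$$\langle\boldsymbol w,\boldsymbol x\rangle\ge0\ \text{ on }\mathcal X^+,\qquad\langle\boldsymbol w,\boldsymbol x\rangle\le-\omega\ \text{ on }\mathcal X^-. \tag{3}$$

Condition 2) says that (3) is solvable for $\omega=2$. Since $\mathcal X^-$ is finite, 3) and 4) each say that it is solvable for some $\omega>0$. Condition 5) says that it is solvable for arbitrarily large $\omega$. Scaling $\boldsymbol w$ shows that these statements are equivalent. If they fail, the only feasible value in (2) is $\omega=0$, attained with $\boldsymbol w=\boldsymbol 0$.

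*(b) 6) ⇒ 1) ⇒ 2).* The first implication holds by definition. For the second, a minimizer for an enlarged dataset is feasible for $\mathcal D$, and it lies in $\mathcal B_i$ when the example is a SV.

*(c) 2) ⇒ 6).* Let $(\boldsymbol w,1)\in\mathcal C(\mathcal D)$. Then $\boldsymbol w\ne\boldsymbol 0$, because $\mathcal X^-\ne\emptyset$. Add a negative example at $\boldsymbol z:=-2\boldsymbol w/\|\boldsymbol w\|^2$. Since $\langle\boldsymbol w,\boldsymbol z\rangle+1=-1$, the pair $(\boldsymbol w,1)$ stays feasible. Hence the enlarged dataset is separable, and any minimizer $(\boldsymbol v,c)$ for it has $\|\boldsymbol v\|\le\|\boldsymbol w\|$. The constraints at $\boldsymbol 0$ and at $\boldsymbol z$, followed by the Cauchy–Schwarz inequality, give

$$1\ \le\ c\ \le\ -1-\langle\boldsymbol v,\boldsymbol z\rangle\ \le\ -1+\|\boldsymbol w\|\,\|\boldsymbol z\|\ =\ 1. \tag{4}$$

Thus $c=1$, so the example is a SV. ■

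**Proof (of Cor. 5)** Normalize as above. A solution $\boldsymbol w$ of (3) satisfies $\langle\boldsymbol w,\boldsymbol x\rangle\ge0$ on the convex hull of $\mathcal X^+$, which is a neighborhood of $\boldsymbol 0$. So $\boldsymbol w=\boldsymbol 0$, and (3) has no solution for $\omega>0$. ■

**Proof (of Prop. 6)** Clearly $\mathcal C(\mathcal D)\subseteq\mathcal C(\mathcal S)$. Suppose $\theta_1\in\mathcal C(\mathcal S)\setminus\mathcal C(\mathcal D)$, and choose $\theta_0\in\mathcal C(\mathcal D)$. Let $s_j(t)$ be the value of $y_j(\langle\boldsymbol w,\boldsymbol x_j\rangle+b)-1$ at $(\boldsymbol w,b)=(1-t)\theta_0+t\theta_1$. Each $s_j$ is affine and $s_j(0)\ge0$.

Among the indices with $s_j(1)<0$, let $k$ be one whose zero $t_k\in[0,1)$ is smallest. At $t_k$, every $s_j$ is nonnegative and $s_k$ vanishes. By condition 2) of Prop. 4, example $k$ is a PSV, so it belongs to $\mathcal S$. This contradicts $s_k(1)<0$. Hence $\mathcal C(\mathcal S)=\mathcal C(\mathcal D)$.

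Both labels occur in $\mathcal S$, since otherwise $(\boldsymbol 0,1)$ or $(\boldsymbol 0,-1)$ would lie in $\mathcal C(\mathcal S)=\mathcal C(\mathcal D)$. Condition 2) therefore gives $\mathrm{PSV}(\mathcal S)=\mathcal S\cap\mathrm{PSV}(\mathcal D)=\mathrm{PSV}(\mathcal D)$. Finally, $\mathcal C(\mathcal S\cup\mathcal F)=\mathcal C(\mathcal S)\cap\mathcal C(\mathcal F)=\mathcal C(\mathcal D\cup\mathcal F)$. ■

**Proof (of Prop. 7)** Minimizers exist by compactness. The normalization and parts (a) and (b) of the proof of Prop. 4 are unchanged, and (b) needs only one minimizer in $\mathcal B_i$.

In (c) we use the supporting hyperplane theorem: through each boundary point of a closed convex subset of $\mathbb R^d$ passes a hyperplane that leaves the set on one side [13, Sec. 11]. It gives $\boldsymbol u\ne\boldsymbol 0$ such that $\langle\boldsymbol v,\boldsymbol u\rangle\le\langle\boldsymbol w,\boldsymbol u\rangle$ whenever $\|\boldsymbol v\|\le\|\boldsymbol w\|$. This ball is a neighborhood of $\boldsymbol 0$, so $\langle\boldsymbol w,\boldsymbol u\rangle>0$.

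Put $\boldsymbol z:=-2\boldsymbol u/\langle\boldsymbol w,\boldsymbol u\rangle$. Then $\langle\boldsymbol w,\boldsymbol z\rangle=-2$, so $(\boldsymbol w,1)$ stays feasible when $(\boldsymbol z,-1)$ is added. Every minimizer $(\boldsymbol v,c)$ thus has $\|\boldsymbol v\|\le\|\boldsymbol w\|$, and $1\le c\le-1-\langle\boldsymbol v,\boldsymbol z\rangle\le1$. ■

## References

[1] D. Varagnolo, S. Del Favero, F. Dinuzzo, L. Schenato, and G. Pillonetto, "Finding potential support vectors in separable classification problems," *IEEE Transactions on Neural Networks and Learning Systems*, vol. 24, no. 11, pp. 1799–1813, 2013.

[2] S. Del Favero, D. Varagnolo, F. Dinuzzo, L. Schenato, and G. Pillonetto, "On the discardability of data in support vector classification problems," in *IEEE Conference on Decision and Control*, 2011.

[3] K. Ogawa, Y. Suzuki, S. Suzumura, and I. Takeuchi, "Safe sample screening for support vector machines," arXiv:1401.6740, 2014.

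[4] J. Wang, P. Wonka, and J. Ye, "Scaling SVM and least absolute deviations via exact data reduction," arXiv:1310.7048, 2013.

[5] E. Osuna and O. De Castro, "Convex hull in feature space for support vector machines," in *IBERAMIA*, 2002, pp. 411–419.

[6] C. Günther and M. C. Steinbach, "Exact multi-objective optimization data reduction for hard-margin linear support vector machines," arXiv:2612.43631, 2026.

[7] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Transactions on Electronic Computers*, vol. EC-14, no. 3, pp. 326–334, 1965.

[8] J. Dong, J. Hartline, and A. Vijayaraghavan, "Classification protocols with minimal disclosure," arXiv:2209.02690, 2022.

[9] K. P. Bennett and E. J. Bredensteiner, "Duality and geometry in SVM classifiers," in *International Conference on Machine Learning*, 2000.

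[10] J. Liu and X. Zhu, "The teaching dimension of linear learners," arXiv:1512.02181, 2015.

[11] M. Dutz, H. Shao, A. Blum, and A. Cohen, "A machine learning theory perspective on strategic litigation," arXiv:2506.03411, 2025.

[12] K. L. Clarkson, "More output-sensitive geometric algorithms," in *IEEE Symposium on Foundations of Computer Science*, 1994.

[13] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.
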